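# The Right Number of Sketches for Low-rank Factorization in the Streaming Model, With Application in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutsidis et al. (STOC 2016) compute a rank-$k$ factorization of a streamed $m\times n$ matrix $A$ from five sketches of the form $SAT^\top$. Upadhyay (2016) uses three. We ask how the least possible space depends on the number of sketches. For a mean-square approximation factor $1+\rho$ and large dimensions, we show the following.

1. Three sketches need $k(m+n)+k(\sqrt m+\sqrt n)^2/\rho$ entries, up to an additive $4(m+n)$. The same is true of five sketches, or of any $o(n)$ sketches.
2. Two sketches are strictly worse. For square matrices and $\rho\to0$, they need at least $(2+\sqrt6-o(1))kn/\rho$ entries, against $(4+o(1))kn/\rho$ for three.
3. Unstructured linear measurements are strictly better. As $\rho\to0$, they need $(1+o(1))k(m+n)/\rho$ entries, which is half as many for square matrices.
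4. Both upper bounds extend to differential privacy in the same space. Their additive errors have the optimal leading constants among sketches of the same kind with calibrated Gaussian noise.

## 1 Introduction

One-pass algorithms for matrix factorization mostly follow one design. They multiply the input on the left and right by random matrices, store a few such products, and assemble the factors when the stream ends. Published algorithms store two products [6, 14], three [15, 16], or five [4]. To see why the number might matter, consider the adjacency matrices of two graphs.

**Graph 1.** There are $k$ dominant communities, and the remaining edges are diffuse noise.

**Graph 2.** The noise is the same, but there are many communities of nearly equal strength, and we must report only $k$.

For the first graph, the algorithm has to *estimate* $k$ pairs of singular vectors. For the second, it also has to *select* them. We show that a row sketch and a column sketch estimate as well as any small collection of sketches can. They select measurably worse, and a third sketch of negligible size removes this loss.

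**Counting sketches.** Upadhyay [16] reduced five sketches to three and suggested that the benefit lies in the constants hidden by asymptotic notation. Tropp et al. [15] found in experiments that three sketches also outperform two. These works compare particular algorithms. We ask whether three is the right number when the shapes of the sketches, their distribution, and the decoder are all arbitrary.

### 1.1 Problem Description

The matrix $A\in\mathbb R^{m\times n}$ arrives as additive updates to its entries. We write $\|\cdot\|$ for the Frobenius norm, $[A]_k$ for a best rank-$k$ approximation, and $\Delta=\|A-[A]_k\|$.

**Definition 1.** A *linear scheme* of size $s$ draws a random linear map $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^s$ independently of $A$. Its decoder sees $\mathcal L$ and $\mathcal L(A)$. It is a *$q$-sketch scheme* if
$$\mathcal L(A)=(S_1AT_1^\top,\dots,S_qAT_q^\top),\qquad S_j\in\mathbb R^{a_j\times m},\quad T_j\in\mathbb R^{b_j\times n},$$
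for fixed shapes with $\sum_ja_jb_j=s$.

**Problem 1.** $(\alpha,\gamma,k)$-LRF in mean square. Output a factorization of a matrix $M$ of rank at most $k$ such that, for every $A$,
$$\mathbb E\|A-M\|^2\le(1+\rho)\Delta^2+\gamma^2,\qquad\text{where }\rho:=(1+\alpha)^2-1 .$$

Let $s_q$ be the least size of a scheme with at most $q$ sketches that solves Problem 1 with $\gamma=0$. Define $s_{\rm lin}$ likewise for linear schemes. As in [15], size counts the real entries of the sketches, and not the random maps or the decoder's workspace.

Unless stated otherwise, $k$ and $\alpha$ are fixed, $m\le n$, $n\to\infty$, and $m/n\to\beta\in(0,1]$.

**Granularity of privacy.** Following [16], two matrices are neighbors under $\mathrm{Priv}_2$ if $\|A-A'\|\le1$. This includes the rank-one level $\mathrm{Priv}_1$. An algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr_A[O]\le e^\varepsilon\Pr_{A'}[O]+\delta$ for all neighbors and all sets $O$ of outputs.

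### 1.2 Our Contributions and Technical Overview

Put $s^*:=k(m+n)+k(\sqrt m+\sqrt n)^2/\rho$.

1. **Three sketches are as good as many.**

   **Theorem** (informal statement of Theorems 6 and 12). *If $3\le q=o(n)$, then $|s_q-s^*|\le4(m+n)$ for large $n$.*

   This determines the leading constant when $\alpha$ is small or $k$ is large. The reason is that a tall sketch says almost nothing about the right singular vectors, and a wide sketch says almost nothing about the left ones. The space must therefore be divided between the two sides.

2. **Two sketches are not enough.**

   **Theorem** (informal statement of Theorem 16). *For $m=n$ and $\alpha\to0$, we have $s_2\ge(2+\sqrt6-o(1))kn/\rho$.*

   We show that two sketches amount to a few rows and a few columns of $A$. On an instance like Graph 2, the information needed for selection lies only in the corner where they meet. We hide the best directions just below the detection threshold of that corner. The resulting loss adds to the estimation loss.

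3. **Unstructured measurements save up to a factor of two.**

   **Theorem** (informal statement of Theorems 9 and 12). *For small $\alpha$ and large $n$, $s_{\rm lin}=(1\pm O(\sqrt\alpha))\,k(m+n)/\rho$.*

   Here every measurement serves both sides.

4. **The same constants govern privacy.** Let $\nu$ be the noise level of the Gaussian mechanism. As $\alpha\to0$, the two algorithms have additive errors $(1+o(1))\nu\sqrt k(\sqrt m+\sqrt n)$ and $(1+o(1))\nu\sqrt{k(m+n)}$ (Theorem 11). Theorem 15 gives matching lower bounds for calibrated noisy sketches.

#### 1.2.1 Comparison with Previous Works

| Sketches | Earlier upper bound | Least size (this paper) |
|---|---|---|
| $1$ | $n^2$ | $n^2$ |
| $2$ | $O(kn/\alpha^2)$ [6] | at least $(2+\sqrt6)\,kn/\rho$ |
| $3$ | $\widetilde O(kn/\alpha)$ [16] | $4\,kn/\rho$ |
| $5$, or up to $o(n)$ | $O(kn/\alpha)$ [4] | $4\,kn/\rho$ |
| any linear map | $O(kn/\alpha)$ [4] | $2\,kn/\rho$ |

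*Table 1: Leading terms for $m=n\to\infty$ and then $\alpha\to0$, so that $\rho\sim2\alpha$. The earlier bounds hold with constant probability.*

**Upper bounds.** Our three-sketch algorithm combines the sketches of [16] with the decoder of [15]. Only its analysis is new. The bound in [15] for the rank-$k$ output does not tend to $\Delta$ on flat spectra. Under $\mathrm{Priv}_2$, Upadhyay [17] obtains additive error $\widetilde O((\sqrt{km}/\alpha+\sqrt{kn})/\varepsilon)$ in space $\widetilde O((m/\alpha+n)k/\alpha)$. Our maps are Gaussian, and we do not optimize update time.

**Lower bounds.** The $\Omega((m+n)k/\alpha)$ bounds of [6, 16] apply to all streaming algorithms but cannot distinguish the last four rows of Table 1. Ours apply to linear schemes. We do not prove a matching upper bound for $s_2$.

### 1.3 Related Work

Epperly and Webber [7] identify minimax optimal embeddings for sketch-and-solve and the randomized SVD. Li, Lin and Woodruff [10] study bilinear sketches for estimating the number $\Delta$. Recovery of low-rank matrices from unstructured measurements is classical [5], and the constant $1+\beta$ in Section 4 is familiar from singular value shrinkage [8]. Lemma 14 resembles Mourtada's leave-one-out bound for least squares [12]. Section 6.2 uses the second-moment method for spiked matrices [2, 11]. Price and Woodruff [13] showed that insisting on a $k$-sparse output makes sparse recovery harder, and our selection loss is a matrix analogue.

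**Organization of the paper.** Sections 3 and 4 give the two algorithms, and Section 5 makes them private. Section 6 contains the lower bounds.

## 2 Notations, Preliminaries, and Known Results

We write $\|\cdot\|_2$ for the spectral norm, $\sigma_i(\cdot)$ for singular values, and $\dagger$ for the pseudo-inverse. The symbols $o_P$ and $O_P$ denote bounds in probability. For subspaces, $\mathcal X\otimes\mathcal Y$ is the span of the matrices $xy^\top$ with $x\in\mathcal X$ and $y\in\mathcal Y$. We identify a matrix with orthonormal columns with its range, and put
$$\mathrm{opt}(U,V):=\min_{\mathrm{rank}\,X\le k}\|A-UXV^\top\|.$$

**Fact 2** ([9, Section 10]). Let $G$ be an $a\times b$ standard Gaussian matrix. Then $\mathbb E\|PGQ\|^2=\|P\|^2\|Q\|^2$ for fixed $P,Q$. If $b\ge a+2$, then $\mathbb E\|G^\dagger\|^2=a/(b-a-1)$.

**Fact 3** ([3, Section 3.1]). Let $W\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/n)$ entries, so that $\|W\|_2\to1+\sqrt\beta$. Fix $\sigma>\beta^{1/4}$, let $u,v$ be unit vectors, and let $(z,x,y)$ be the top singular triple of $\sigma uv^\top+W$. Then, in probability,
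$$z^2\to\frac{(1+\sigma^2)(\beta+\sigma^2)}{\sigma^2},\qquad \sigma^2(1-\langle x,u\rangle^2)\to\beta\omega,\qquad \sigma^2(1-\langle y,v\rangle^2)\to\frac1\omega,$$
where $\omega=(1+\sigma^2)/(\beta+\sigma^2)$.

The limit of $z$ exceeds $1+\sqrt\beta$. Also, $\omega\in[1,1/\beta]$, so convexity gives $\beta\omega+1/\omega\le1+\beta$.

**Fact 4.** Let $J\succ0$ act on a space of dimension $d$. Then $\mathrm{tr}\,J^{-1}\ge d^2/\mathrm{tr}\,J$. If $J_1,J_2$ are its compressions to two orthogonal subspaces, then $\mathrm{tr}\,J^{-1}\ge\mathrm{tr}\,J_1^{-1}+\mathrm{tr}\,J_2^{-1}$.

These follow from Cauchy–Schwarz and the Schur complement formula.

**Fact 5** ([1]). For $\varepsilon>0$ and $\delta\in(0,1)$, there is a least $\nu^*(\varepsilon,\delta)$ such that adding $\mathcal N(0,\nu^{*2}I)$ to a vector of Euclidean sensitivity one is $(\varepsilon,\delta)$-differentially private. Every larger noise level gives $(\varepsilon,\delta')$-privacy for some $\delta'<\delta$.

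## 3 Low-rank Factorization From Three Sketches

The noise levels $\nu_i$ are zero in the non-private setting. We carry them along for Section 5.

> **Initialization.** Set $x=\frac{k(\sqrt m+\sqrt n)}{\rho\sqrt m}$, $y=\frac{k(\sqrt m+\sqrt n)}{\rho\sqrt n}$, $t=k+2+\lceil x\rceil$, $\ell=k+2+\lceil y\rceil$ and $p=\lceil n^{1/3}\rceil$. Draw independent Gaussian matrices $\Phi\in\mathbb R^{n\times t}$, $\Psi\in\mathbb R^{\ell\times m}$, $S\in\mathbb R^{p\times m}$, $T\in\mathbb R^{p\times n}$ with entry variances $1/t,1/\ell,1/p,1/p$. Draw standard Gaussian $N_1,N_2,N_3$.
>
> **Update rule.** Maintain $Y_c=A\Phi+\nu_1N_1$, $Y_r=\Psi A+\nu_2N_2$ and the core sketch $Z=SAT^\top+\nu_3N_3$.
>
> **Computing the factorization.**
> 1. Compute orthonormal bases $U$ and $V$ for the ranges of $Y_c$ and $Y_r^\top$.
> 2. Compute $\widehat C=(SU)^\dagger Z((TV)^\dagger)^\top$ and output the SVD of $M=U[\widehat C]_kV^\top$.

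*Figure 1: Three-Sketch-LRF.*

**Theorem 6.** *For large $n$, Three-Sketch-LRF has the following properties.*

1. *Its size is at most $s^*+4(m+n)$.*
2. *$\mathbb E\|A-M\|^2\le(1+\rho)\Delta^2+(1+3\rho)k(m\nu_1^2+n\nu_2^2)+o(\sqrt n)\nu_3^2$.*

Part 1 holds because $mx+ny=k(\sqrt m+\sqrt n)^2/\rho$ and $p^2=o(n)$. For part 2, we analyze the two steps separately.

**Lemma 7.** $\displaystyle\mathbb E\,\mathrm{opt}(U,V)^2\le\Delta^2+\frac{k(\Delta^2+tm\nu_1^2)}{t-k-1}+\frac{k(\Delta^2+\ell n\nu_2^2)}{\ell-k-1}$.

*Proof.* Write $[A]_k=U_k\Sigma_kV_k^\top$, $N=A-[A]_k$, $P=UU^\top$ and $Q=VV^\top$. For the candidate $M_1=P[A]_kQ$,
$$\|A-M_1\|^2\le\|N\|^2+\|(I-P)[A]_k\|^2+\|[A]_k(I-Q)\|^2-2\langle N,M_1\rangle.\tag1$$

Let $D=2U_kU_k^\top-I$ and $D'=2V_kV_k^\top-I$. Since $DA=AD'$, the matrix $DY_c$ has the same law as $Y_c$. Hence $(DPD,Q)$ has the same law as $(P,Q)$. This substitution negates $\langle N,M_1\rangle$, because $D[A]_k=[A]_k$ and $DN=-N$. So the last term of (1) has mean zero.

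The columns of
$$Y_c(V_k^\top\Phi)^\dagger V_k^\top=[A]_k+(N\Phi+\nu_1N_1)(V_k^\top\Phi)^\dagger V_k^\top$$
lie in the range of $P$, and $N\Phi$ is independent of $V_k^\top\Phi$. Fact 2 gives
$$\mathbb E\|(I-P)[A]_k\|^2\le \frac{k(\Delta^2+tm\nu_1^2)}{t-k-1}.$$
The term with $Q$ is symmetric. ∎

**Lemma 8.** *Let $U,V$ be any fixed matrices with at most $2n^{1/6}$ orthonormal columns. Then step 2 gives*
$$\mathbb E\|A-M\|^2\le(1+o(1))\,\mathrm{opt}(U,V)^2+o(\sqrt n)\nu_3^2,$$
*uniformly in $A,U,V$.*

*Proof.* The calculation follows [15]. Put $C=U^\top AV$, $d=\lfloor2n^{1/6}\rfloor$ and $\eta=d/(p-d-1)=O(n^{-1/6})$. We have $(SU)^\dagger S=U^\top+G_1U_\perp^\top$, where $G_1=(SU)^\dagger SU_\perp$. The matrix $G_1$ has mean zero, and Fact 2 gives $\mathbb E\|G_1F\|^2\le\eta\|F\|^2$ for fixed $F$. Define $G_2$ likewise from $T$ and $V$. Then
$$\widehat C-C=G_1U_\perp^\top AV+U^\top AV_\perp G_2^\top+G_1U_\perp^\top AV_\perp G_2^\top+\nu_3(SU)^\dagger N_3((TV)^\dagger)^\top .$$
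The four terms are uncorrelated, so
$$\mathbb E\|\widehat C-C\|^2\le\eta\|A-UCV^\top\|^2+(p\eta\nu_3)^2\le\eta\,\mathrm{opt}(U,V)^2+O(n^{1/3})\nu_3^2 .$$
Next, $\|C-[\widehat C]_k\|\le\|C-[C]_k\|+2\|\widehat C-C\|$. By the Pythagorean theorem, this implies $\|A-M\|\le\mathrm{opt}(U,V)+2\|\widehat C-C\|$. Apply $(a+b)^2\le(1+n^{-1/12})a^2+(1+n^{1/12})b^2$. ∎

We have $k/x+k/y=\rho$, with $x$ and $y$ bounded. Thus $k/(t-k-1)+k/(\ell-k-1)$ is below $\rho$ by a constant, which absorbs the factor $1+o(1)$. Finally, $t/(t-k-1)$ and $\ell/(\ell-k-1)$ are at most $1+2\rho$. This proves Theorem 6. ∎

## 4 Low-rank Factorization From Unstructured Measurements

In this section $\rho\le1$.

> **Initialization.** Set $s=\lceil(1+2\sqrt\rho)k(m+n)/\rho\rceil$ and $R=\lceil n^{1/6}\rceil$. Draw $G\in\mathbb R^{s\times mn}$ with independent $\mathcal N(0,1/s)$ entries, and a standard Gaussian $N_4\in\mathbb R^s$.
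>
> **Update rule.** Run Three-Sketch-LRF with $\sqrt\rho$ in place of $\rho$. Also maintain $w=G\,\mathrm{vec}(A)+\nu_4N_4$ and a second, independent core sketch.
>
> **Computing the factorization.**
> 1. Let $M_0$ be the output of Three-Sketch-LRF. Define $\widehat A$ by $\mathrm{vec}(\widehat A)=\mathrm{vec}(M_0)+G^\top(w-G\,\mathrm{vec}(M_0))$.
> 2. Let $U$ span the columns of $M_0$ and the top $R$ left singular vectors of $\widehat A$. Define $V$ likewise on the right.
> 3. Apply step 2 of Figure 1 with the second core sketch.

*Figure 2: Unstructured-LRF.*

**Theorem 9.** *For large $n$, Unstructured-LRF has the following properties.*

1. *Its size is $(1+O(\sqrt\rho))k(m+n)/\rho$.*
2. *$\mathbb E\|A-M\|^2\le(1+\rho)\Delta^2+(1+o(1))k(m+n)\nu_4^2+O(\rho)k(m\nu_1^2+n\nu_2^2)+o(\sqrt n)\nu_3^2$.*

Part 1 follows from Theorem 6. Part 2 rests on the next lemma, which assumes no gap or upper bound on the singular values.

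**Lemma 10.** *Condition on $M_0$ and put $\tau^2=\|A-M_0\|^2+s\nu_4^2$. Uniformly in $A$, $M_0$ and $\nu_4$,*
$$\mathbb E\,\mathrm{opt}(U,V)^2\le\Delta^2+\big(k(m+n)/s+o(1)\big)\tau^2 .$$

*Proof.* We always have $\Delta\le\mathrm{opt}(U,V)\le\tau$. Assume $\tau>0$, and rescale so that $\tau^2=s/n=\Theta(1)$. By bounded convergence, it suffices to show that every sequence of inputs has a subsequence along which
$$\mathrm{opt}(U,V)^2\le\Delta^2+k(1+\beta)+o_P(1).$$

Let $(\sigma_i,u_i,v_i)$ be the singular triples of $A$. Pass to a subsequence on which $\sigma_1,\dots,\sigma_k$ converge in $[0,\infty]$. Let $h$ be the number of limits exceeding $\beta^{1/4}$, and put $N=A-[A]_h$. Then
$$\|N\|^2\le\Delta^2+(k-h)\sqrt\beta+o(1)=O(1).\tag2$$

**Step (i): the noise is Gaussian.** Put $\widetilde G=(G,\ N_4/\sqrt s)$ and $b=(\mathrm{vec}(A-M_0),\ \nu_4\sqrt s)$, so that $\|b\|=\tau$. Then $\mathrm{vec}(\widehat A-M_0)$ consists of the first $mn$ coordinates of $\widetilde G^\top\widetilde Gb$. Conditioning on $\widetilde Gb$ shows that this vector has the law of
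$$\chi b+\tau\sqrt{\chi/s}\,(I-bb^\top/\tau^2)g,$$
where $s\chi$ is chi-squared with $s$ degrees of freedom and $g$ is an independent standard Gaussian vector. As $\chi\to1$, we may write $\widehat A=A+W+E$, with $W$ as in Fact 3 and $\|E\|_2=o_P(1)$.

**Step (ii): one singular value at a time.** For $i\le h$, let $(z_i,x_i,y_i)$ be the top singular triple of $\sigma_iu_iv_i^\top+W$. Write $x_i=c_iu_i+e_i$ and $y_i=d_iv_i+f_i$, with $c_i\ge0$, $e_i\perp u_i$ and $f_i\perp v_i$. There is a constant $\kappa>0$ such that, with probability tending to one,
$$c_i,|d_i|\ge\kappa,\qquad z_i-1-\sqrt\beta\ge\kappa\sigma_i,\qquad\sigma_i^2(\|e_i\|^2+\|f_i\|^2)\le1+\beta+o(1).\tag3$$

If $\sigma_i$ has a finite limit, this is Fact 3, since an $o(1)$ perturbation changes an isolated singular triple by $o(1)$. Suppose instead that $\sigma_i\to\infty$. Then $z_i/\sigma_i\to1$, and
$$z_ie_i=(I-u_iu_i^\top)Wy_i,\qquad z_if_i=(I-v_iv_i^\top)W^\top x_i .$$
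Thus $e_i,f_i\to0$, and therefore $\sigma_i\|e_i\|\to\sqrt\beta$ and $\sigma_i\|f_i\|\to1$. This proves (3).

By rotation invariance, the direction of $e_i$ is uniform in $u_i^\perp$, and similarly for $f_i$. Hence, for deterministic matrices $F$ of bounded Frobenius norm,
$$\sigma_i\|Fe_i\|=o_P(1),\qquad\sigma_i\|Ff_i\|=o_P(1).\tag4$$

**Step (iii): the algorithm captures these vectors.** Let $P,Q$ project onto the top $R$ left and right singular spaces of $\widehat A$. By Weyl's inequality,
$$z_*:=\|(I-P)\widehat A\|_2\le\|W+E\|_2+\Delta/\sqrt{R-k}=1+\sqrt\beta+o_P(1).$$
In particular, $\|(I-P)A\|_2=O_P(1)$. Put $V_h=(v_1,\dots,v_h)$. Then
$$\widehat Ay_i-z_ix_i=Af_i+Ey_i=AV_hV_h^\top f_i+Nf_i+Ey_i .$$
Apply $I-P$, and use (4) and $(I-P)\widehat A=(I-P)\widehat A(I-Q)$. This gives
$$z_i\|(I-P)x_i\|\le z_*\|(I-Q)y_i\|+o_P(1).$$
Adding the symmetric inequality and using (3), we obtain
$$\sigma_i\|(I-P)x_i\|+\sigma_i\|(I-Q)y_i\|=o_P(1).\tag5$$

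**Step (iv): a candidate.** Let $X=(x_1,\dots,x_h)$, $Y=(y_1,\dots,y_h)$ and $M_1=XX^\dagger[A]_hYY^\dagger$. By (4), $(u_1,\dots,u_h)^\top X=\mathrm{diag}(c_i)+o_P(1)$, so $\|X^\dagger\|_2=O_P(1)$.

Since $u_i=(x_i-e_i)/c_i$, the vector $\sigma_iX^\dagger u_i$ equals $\sigma_i/c_i$ times the $i$-th coordinate vector, up to an error $O_P(1)$. Therefore
$$XX^\dagger[A]_h=\sum_{j\le h}x_jg_j^\top\qquad\text{with }\|g_j\|=O_P(\sigma_j).$$
The same holds on the right. Now (5) gives $\|M_1-PM_1Q\|=o_P(1)$. Since $N^\top x_j=N^\top e_j$, (4) gives $\langle N,M_1\rangle=o_P(1)$. Expanding as in (1),
$$\mathrm{opt}(U,V)^2\le\|N\|^2+\sum_{i\le h}\sigma_i^2(\|e_i\|^2+\|f_i\|^2)+o_P(1).$$
Equations (2) and (3) finish the proof. ∎

Theorem 6 bounds $\mathbb E\tau^2$ by $(1+\sqrt\rho)\Delta^2+4k(m\nu_1^2+n\nu_2^2)+o(\sqrt n)\nu_3^2+s\nu_4^2$. Also $k(m+n)/s\le\rho/(1+2\sqrt\rho)$. Lemmas 10 and 8 now give Theorem 9. ∎

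## 5 Private Low-rank Factorization Under $\mathrm{Priv}_2$

After dividing each sketch by its noise level, the stored data is $\mathcal L(A)$ plus standard Gaussian noise. Call such a noisy scheme *$\nu$-calibrated* if $\mathbb E\|\mathcal L(E)\|^2\le\nu^{-2}$ whenever $\|E\|\le1$.

**Theorem 11.** *Fix $\varepsilon,\delta$ and $\nu>\nu^*(\varepsilon,\delta)$. For sufficiently small $\alpha$ and large $n$, the noise levels can be chosen so that the following hold.*

1. *Both algorithms are $\nu$-calibrated and $(\varepsilon,\delta)$-differentially private under $\mathrm{Priv}_2$.*
2. *Three-Sketch-LRF solves Problem 1 with $\gamma^2=(1+O(\rho))\,\nu^2k(\sqrt m+\sqrt n)^2$.*
3. *Unstructured-LRF solves Problem 1 with $\gamma^2=(1+O(\sqrt\rho))\,\nu^2k(m+n)$.*

*Proof.* Take $\nu_3^2=\nu^2\sqrt n$. In Figure 1, take $\nu_1^2=\nu^2(\sqrt m+\sqrt n)/\sqrt m$ and $\nu_2^2=\nu^2(\sqrt m+\sqrt n)/\sqrt n$. In Figure 2, take $\nu_1^2=\nu_2^2=\nu^2/\sqrt\rho$ and $\nu_4=\nu$.

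The sum of $\nu_i^{-2}$ over the stored sketches is $(1+o(1))\nu^{-2}$ in the first case and $(1+O(\sqrt\rho))\nu^{-2}$ in the second. Scale all levels by a common factor to make it $\nu^{-2}$. Parts 2 and 3 then follow from Theorems 6 and 9.

Fix a difference $E$ of neighbors. Before division by its noise level, each sketch of $E$ has squared norm with mean $\|E\|^2$ and variance $O(1/\min\{t,\ell,p\})=O(\sqrt\rho)$. The means give calibration.

Choose $\nu'\in(\nu^*,\nu)$, and let $\delta'<\delta$ be given by Fact 5. For small $\rho$, Chebyshev's inequality gives $\|\mathcal L(E)\|\le1/\nu'$ except with probability $\delta-\delta'$. For each such $\mathcal L$, the noisy sketches of the two neighbors are $(\varepsilon,\delta')$-indistinguishable. Averaging over $\mathcal L$ and post-processing proves part 1. ∎

## 6 Lower Bounds for Low-rank Factorization

The bounds on size also hold when $\gamma\ne0$. They are proved against distributions of inputs, and scaling those inputs makes $\gamma$ negligible.

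### 6.1 Many Sketches

**Theorem 12.** *If $q=o(n)$, then $s_q\ge s^*-(m+n)-o(n)$. Moreover, $s_{\rm lin}\ge k(m+n)/\rho-o(n)$. Neither bound uses the restriction on the rank of the output.*

Let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ be independent uniformly random orthonormal frames. Let $\mathcal T=\mathbb R^m\otimes V+U\otimes\mathbb R^n$. This is the tangent space to the rank-$k$ matrices at $UV^\top$.

**Lemma 13.** *Suppose a linear scheme solves Problem 1 with $\gamma=0$. Let $\Pi$ be an orthogonal projection of rank at most $d$, depending on $\mathcal L$, such that $\Pi A$ determines $\mathcal L(A)$. Let $J$ be the compression of $\Pi$ to $\mathcal T$. Then $J$ is almost surely invertible, and $\mathbb E\,\mathrm{tr}\,J^{-1}\le\rho mn+2d$.*

*Proof.* Let $A=\lambda UV^\top+K+N$. Here $K$ is Gaussian on $\mathcal T$ with covariance $\kappa^2I$, and $N$ is a standard Gaussian matrix. With $F=(I-UU^\top)KV$,
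$$(U+F/\lambda)(\lambda V^\top+U^\top K)=\lambda UV^\top+K+FU^\top K/\lambda .$$
The left side has rank at most $k$. Hence
$$\Delta\le\|N\|+\|K\|^2/\lambda.\tag6$$

Reveal $U$ and $V$ to the decoder, and put $M'=M-\lambda UV^\top$. Given $\mathcal L,U,V$, the matrix $(I-\Pi)N$ is independent of $(K,M')$. Therefore
$$\mathbb E\|A-M\|^2\ge mn-d+\mathbb E\|(I-\Pi)(K-M')\|^2 .$$
The estimator $\Pi(K+N)+(I-\Pi)M'$ of $K$ has risk at most $d$ plus the last expectation. The Bayes risk in this Gaussian linear model is $\mathbb E\,\mathrm{tr}(J+\kappa^{-2}I)^{-1}$. Thus
$$(1+\rho)\,\mathbb E\Delta^2\ge mn-2d+\mathbb E\,\mathrm{tr}(J+\kappa^{-2}I)^{-1}.$$
Use (6), let $\lambda\to\infty$, and then let $\kappa\to\infty$. ∎

Invertibility means that no nonzero vector is killed by every $S_j$, and likewise for the $T_j$. Hence
$$\textstyle\sum_ja_j\ge m,\qquad\sum_jb_j\ge n.\tag7$$
In particular, $s_1=mn$.

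**Lemma 14.** *Fix an orthogonal projection $\Pi$ of rank $d$ and a subspace $\mathcal X\subseteq\mathbb R^m$ of dimension $m'$. If the compression $J$ of $\Pi$ to $\mathcal X\otimes V$ is almost surely invertible, then*
$$\mathbb E\,\mathrm{tr}\,J^{-1}\ge\frac{km'^2(n-k+1)}{d-(k-1)m'} .$$

*Proof.* Let $v_i$ be the $i$-th column of $V$, and $V_{-i}$ the remaining columns. The diagonal block of $J^{-1}$ on $\mathcal X\otimes v_i$ is the inverse of a Schur complement $H_i$, where
$$x^\top H_ix=\min_{Z\in\mathcal X\otimes V_{-i}}\|\Pi(xv_i^\top+Z)\|^2=\|\Pi_i(xv_i^\top)\|^2 .$$
Here $\Pi_i$ projects onto the orthogonal complement of $\Pi(\mathcal X\otimes V_{-i})$ within the range of $\Pi$. It depends only on $V_{-i}$ and has rank $d-(k-1)m'$. Given $V_{-i}$, we have $\mathbb E\,v_iv_i^\top\preceq I/(n-k+1)$. So
$$\mathbb E\,\mathrm{tr}\,H_i\le\frac{d-(k-1)m'}{n-k+1}.$$
Apply Fact 4 and Jensen's inequality, and sum over $i$. ∎

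*Proof of Theorem 12.* We may assume $s=O(n)$. Call sketch $j$ *tall* if $a_j\ge b_j$, and *wide* otherwise. Let $\mathcal X$ be the common kernel of the $S_j$ of the wide sketches. Let $\mathcal Y$ be the common kernel of the $T_j$ of the tall sketches. Both have codimension at most
$$\textstyle\sum_j\min(a_j,b_j)\le\sqrt{qs}=o(n).$$

Viewed as matrices, the measurements of the tall sketches lie in $\mathbb R^m\otimes\mathcal Y^\perp$. Those of the wide sketches lie in $\mathcal X^\perp\otimes\mathbb R^n$. So all measurements lie in an orthogonal sum
$$\mathcal W_1\oplus\mathcal W_2\oplus(\mathcal X^\perp\otimes\mathcal Y^\perp),\qquad\mathcal W_1\subseteq\mathcal X\otimes\mathcal Y^\perp,\quad\mathcal W_2\subseteq\mathcal X^\perp\otimes\mathcal Y,$$
where the dimensions $d_i=\dim\mathcal W_i$ satisfy $d_1+d_2\le s$. Let $\Pi$ project onto this sum. Its rank is at most $(q+1)s=o(mn)$.

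Put $m'=m-k-\lceil\sqrt{qs}\rceil$ and $n'=n-k-\lceil\sqrt{qs}\rceil$. Choose $\mathcal X'\subseteq\mathcal X\cap U^\perp$ of dimension $m'$, independently of $V$. Choose $\mathcal Y'\subseteq\mathcal Y$ of dimension $n'$, independently of $U$.

The subspaces $\mathcal X'\otimes V$ and $U\otimes\mathcal Y'$ of $\mathcal T$ are orthogonal. On them, $\Pi$ agrees with the projections onto $\mathcal W_1$ and $\mathcal W_2$, respectively. Lemma 13, Fact 4, Lemma 14 and Cauchy–Schwarz give
$$\rho mn+o(mn)\ge\mathbb E\left[\frac{km'^2n'}{d_1-(k-1)m'}+\frac{kn'^2m'}{d_2-(k-1)n'}\right]\ge\frac{km'n'(\sqrt{m'}+\sqrt{n'})^2}{s-(k-1)(m'+n')}.$$
Rearranging proves the first claim.

For a general linear scheme, let $\Pi$ project onto the span of the measurements. Take $\mathcal X=\mathbb R^m$, $\mathcal Y=\mathbb R^n$, $m'=m-k$ and $n'=n-k$. Both denominators are at most $s$, so $\rho mn+2s\ge km'n'(m'+n')/s$. ∎

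**Theorem 15.** *A $\nu$-calibrated scheme that solves Problem 1 has $\gamma^2\ge(1-o(1))\nu^2k(m+n)$. If it consists of $o(n)$ sketches of total size $O(n)$, then $\gamma^2\ge(1-o(1))\nu^2k(\sqrt m+\sqrt n)^2$.*

*Proof.* Use the inputs of Lemma 13 with $N=0$. By (6), $\mathbb E\Delta^2\to0$ as $\lambda\to\infty$. The Bayes risk formula gives $\gamma^2\ge\mathbb E\,\mathrm{tr}\,J^{-1}$, where $J$ is now the compression of $\mathcal L^*\mathcal L$ to $\mathcal T$. Calibration on single entries gives $\mathbb E\,\mathrm{tr}\,\mathcal L^*\mathcal L\le mn/\nu^2$.

For the second claim, split this trace as $w_1+w_2$ between the tall and the wide sketches. Given $\mathcal L$, the compressions to $\mathcal X'\otimes V$ and $U\otimes\mathcal Y'$ have expected traces at most $kw_1/n$ and $kw_2/m$. By Fact 4, Cauchy–Schwarz and Jensen's inequality,
$$\gamma^2\ge\mathbb E\left[\frac{km'^2n}{w_1}+\frac{kn'^2m}{w_2}\right]\ge\frac{km'n'(\sqrt{m'}+\sqrt{n'})^2}{mn/\nu^2}.$$
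For the first claim, use the subspaces for general linear schemes and replace both $w_1$ and $w_2$ by the whole trace. ∎

### 6.2 Two Sketches

**Theorem 16.** *Fix $k$ and $\zeta>0$. For sufficiently small $\alpha$ and all $m=n\ge\alpha^{-4}$, we have $s_2\ge(2+\sqrt6-\zeta)kn/\rho$.*

*Proof.* Suppose the claim fails along a sequence with $\rho\to0$. All limits below refer to this sequence.

Assume without loss of generality that $a_1\ge n/2$, using (7). Then $b_1\le2s/n$, so $b_2\ge n-2s/n$. In turn, $a_2\le2s/n$ and $a_1\ge n-2s/n$. Thus $b_1+a_2\le(1+o(1))s/n$.

Give the decoder $AT_1^\top$ and $S_2A$, which have $t=b_1$ columns and $\ell=a_2$ rows. After enlarging $t$ and $\ell$ slightly and passing to a subsequence, we have
$$\rho t/k\to t_0>0,\qquad\rho\ell/k\to\ell_0>0,\qquad t_0+\ell_0<2+\sqrt6.\tag8$$

**The hard instance.** Fix constants $\tau,w>0$ and $c\in(0,1)$, and an integer $r>k$. Put
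$$\lambda=\frac w{\sqrt r},\qquad\mu=c\sqrt{r/2},\qquad\theta=\frac{\mu\tau}{\lambda\sqrt{t\ell}}=\Theta(\rho).$$
Let $\Xi=(\xi_1,\dots,\xi_k)$ have independent uniform columns in $\{\pm r^{-1/2}\}^r$. Let $X,Y\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries, and let $N$ have independent $\mathcal N(0,\tau^2/n^2)$ entries. The input is
$$A=XCY^\top+N,\qquad C=\lambda(I-\theta\,\Xi\Xi^\top)^{-1}.$$
Its law is invariant under rotations on either side. We may therefore assume that the decoder sees the first $t$ columns and the first $\ell$ rows of $A$. All eigenvalues of $C$ are at least $\lambda$, and at most $k$ exceed $\lambda$. Hence $\|C-[C]_k\|^2=(r-k)\lambda^2\le w^2$.

**Step (i): splitting the loss.** Let $U,V$ be the polar factors of $X,Y$. Let $X_1$ be the first $\ell$ rows of $X$, and $Y_1$ the first $t$ rows of $Y$. Let $\bar X,\bar Y$ be obtained by setting those rows to zero.

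The matrices $X-U$, $X-\bar X$, $Y-V$, $Y-\bar Y$ and the observed part of $N$ have norm $O(\sqrt{(t+\ell)/n})=o(\rho)$ in every fixed moment. The unobserved part $N_0$ of $N$ is centered and independent of $(X,Y,C,M)$. Consequently,
$$\mathbb E\Delta^2\le\mathbb E\|N_0\|^2+(r-k)\lambda^2+o(\rho),$$
$$\mathbb E\|A-M\|^2=\mathbb E\|N_0\|^2+\mathbb E\|UCV^\top-M\|^2+o(\rho).$$

Scaling $M$ into the ball of radius $2w$ does not increase its distance to $UCV^\top$, so assume $\|M\|\le2w$ from now on. Define two nonnegative losses,
$$\mathsf{Est}=\|M-UU^\top MVV^\top\|^2,\qquad\mathsf{Sel}=\|C-U^\top MV\|^2-(r-k)\lambda^2 .$$
The guarantee of Problem 1 implies
$$\mathbb E\,\mathsf{Est}+\mathbb E\,\mathsf{Sel}\le\rho(\tau^2+w^2)+o(\rho).\tag9$$

**Step (ii): the estimation loss.** Condition on $C,Y,X_1$, the observed entries, and the decoder's coins. The last $n-\ell$ rows of $X$ are then independent Gaussians with covariance $\Sigma/n$, where
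$$\Sigma=\big(I+nCY_1^\top Y_1C/\tau^2\big)^{-1}=\frac{\tau^2}{\lambda^2t}(I+o_P(1)).$$
Let $\widehat X$ be the conditional mean of $\bar X$. Given only $C$ and $Y$, its last $n-\ell$ rows are independent $\mathcal N(0,(I-\Sigma)/n)$ vectors. Hence $\|\widehat X\|_2^2\le1-\lambda_{\min}(\Sigma)+O_P(n^{-1/2})$.

Any unit vector $x$ computed by the decoder satisfies $\|(\bar X-\widehat X)^\top x\|=O_P(n^{-1/2})$. It follows that
$$\|(I-UU^\top)x\|^2\ge(1-o_P(1))\frac{\tau^2}{\lambda^2t}.\tag{10}$$
The same holds on the right, with $\ell$ in place of $t$.

By (9), both losses tend to zero in probability. Mirsky's inequality gives $\mathsf{Sel}\ge\sum_{i\le k}(\sigma_i(C)-\sigma_i(U^\top MV))^2$. So $\sigma_k(M)\ge\lambda-o_P(1)$.

Put $a=\|(I-UU^\top)M\|$ and $b=\|M(I-VV^\top)\|$. Applying (10) to the singular vectors of $M$ gives $a^2+b^2\ge(1-o_P(1))k\tau^2(1/t+1/\ell)$. Since $M=MM^\dagger M$,
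$$\mathsf{Est}=a^2+b^2-\|(I-UU^\top)M(I-VV^\top)\|^2\ge a^2+b^2-\frac{a^2b^2}{\sigma_k(M)^2}.$$
Here $a^2\le\mathsf{Est}=o_P(1)$. As $\mathsf{Est}\ge0$, we conclude that
$$\mathbb E\,\mathsf{Est}\ge(1-o(1))\,k\tau^2(1/t+1/\ell).\tag{11}$$

**Step (iii): the selection loss.** Let $P$ be a rank-$k$ orthogonal projection on $\mathbb R^r$ whose range contains that of $\bar X^\top M\bar Y$. This matrix differs from $U^\top MV$ by $o(\rho)$ in every fixed moment. Since $C^2\succeq\lambda^2(I+2\theta\,\Xi\Xi^\top)$,
$$\begin{aligned}\mathbb E\,\mathsf{Sel}&\ge\mathbb E\,\mathrm{tr}((I-P)C^2)-(r-k)\lambda^2-o(\rho)\\&\ge2\lambda^2\theta\sum_{i\le k}\big(1-\mathbb E\,\xi_i^\top P\xi_i\big)-o(\rho).\end{aligned}\tag{12}$$

It remains to show that $P$ misses the $\xi_i$. Put $G=\sqrt nX_1C/\lambda$ and $H=\sqrt nY_1C/\lambda$. Let $A_{11}$ be the $\ell\times t$ corner of $A$, and put
$$B:=\frac{\lambda GH^\top-nA_{11}}{\tau}=\frac{\mu}{\sqrt{t\ell}}\,G\,\Xi\Xi^\top H^\top+Z,$$
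where $Z$ is an independent standard Gaussian matrix. The projection $P$ is a function of $(G,H,B)$, of $\bar X$ and $\bar Y$, of the entries of $N$ outside the corner, and of the decoder's coins. All of these except $(G,H,B)$ are jointly independent of $(\Xi,G,H,B)$.

Given $\Xi$, the rows of $G$ and $H$ are independent $\mathcal N(0,(I-\theta\,\Xi\Xi^\top)^{-2})$ vectors. Their joint relative entropy with respect to standard Gaussians is $O((t+\ell)\theta^2)=o(1)$. At a cost of $o(1)$ in total variation, we may therefore take $G$ and $H$ to be standard Gaussian and independent of $\Xi$.

Then $G/\sqrt\ell$ and $H/\sqrt t$ are within $o_P(1)$ of their polar factors $G_0$ and $H_0$. At a further cost of $o(1)$, we may take $B=\mu G_0\Xi\Xi^\top H_0^\top+Z$.

In this model, condition on everything except $Z$ and $\xi=\xi_i$, and subtract the other $k-1$ summands from $B$. Let $\Lambda_\xi$ be the likelihood ratio of what remains against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Then $\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=\exp(\mu^2\langle\xi,\xi'\rangle^2)$. With $\xi'$ an independent copy of $\xi$, Cauchy–Schwarz gives
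$$\mathbb E\,\xi^\top P\xi=\mathbb E_0\big\langle P,\ \mathbb E_\xi[\Lambda_\xi\,\xi\xi^\top]\big\rangle\le\sqrt k\,\Big(\mathbb E\,\langle\xi,\xi'\rangle^2e^{\mu^2\langle\xi,\xi'\rangle^2}\Big)^{1/2}.$$

By Hoeffding's inequality, $g=\sqrt r\langle\xi,\xi'\rangle$ satisfies $\Pr[|g|>u]\le2e^{-u^2/2}$. Since $c<1$, we have $\mathbb E\,g^2e^{c^2g^2/2}\le K_c$ for a constant independent of $r$. So, in the original model, $\mathbb E\,\xi_i^\top P\xi_i\le\sqrt{kK_c/r}+o(1)$. Substituting in (12),
$$\mathbb E\,\mathsf{Sel}\ge\big(1-\sqrt{kK_c/r}-o(1)\big)\frac{\sqrt2\,c\,k\tau w}{\sqrt{t\ell}}.\tag{13}$$

**Step (iv): adding the losses.** Insert (11) and (13) in (9), divide by $\rho$, and pass to the limit. Then let $r\to\infty$, and finally $c\to1$. For all $\tau,w>0$, we obtain
$$\tau^2+w^2\ge\tau^2\Big(\frac1{t_0}+\frac1{\ell_0}\Big)+\frac{\sqrt2\,\tau w}{\sqrt{t_0\ell_0}}\ge\frac{4\tau^2+2\sqrt2\,\tau w}{t_0+\ell_0}.$$
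The matrix $\begin{pmatrix}4&\sqrt2\\\sqrt2&0\end{pmatrix}$ has largest eigenvalue $2+\sqrt6$, with a positive eigenvector. Taking $(\tau,w)$ to be that eigenvector gives $t_0+\ell_0\ge2+\sqrt6$, which contradicts (8). ∎
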